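\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bn}{\{-1,1\}^n}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dchow}{d_{\mathrm{Chow}}}

\title{An inverse Littlewood--Offord theorem for polynomials of fixed degree,\\
with quasi-polynomial and dimension-free bounds}
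\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{inverse Littlewood--Offord problem} asks for a description of the polynomials on $\bn$ that are nearly constant on a large set. It has been studied extensively for linear forms. For higher degrees, the known descriptions are partial and assume that the set has density at least $n^{-O(1)}$.

Our main result is a description for every fixed degree $d$ and every density, with bounds independent of $n$. Suppose that $p$ has degree $d$ and that $|p|\le1$ on a set $B$ of density $2^{-k}$, where $k\ge2$. Put $K=k^{O_d(1)}$. Then $p=\sum_{j\le K}q_jh_j+e$, where the $q_j$ have integer coefficients of total size at most $2^K$, they vanish together on a subset of $B$ of density at least $2^{-K}$, $\deg q_j+\deg h_j\le d$, and $\|e\|_2\le2^K$. No variables or coefficients are discarded. Conversely, a real polynomial of this form lies in some interval of length $2$ with probability $2^{-O(K)}$.

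The theorem also holds for vector-valued polynomials, and hence for systems of arbitrarily many equations. As an application, all but an $\eps$ fraction of the cube can be covered by quasi-polynomially many (in $1/\eps$) low-weight hypersurfaces, on which a given degree-$d$ polynomial threshold function is represented exactly and, at the covered points, with quasi-polynomial margin. The Chow parameters of these restrictions determine the function robustly.

The main new ingredient is a way to differentiate approximate integer relations among the coefficients of $p$, based on counting lattice points and on polynomial interpolation.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}

Let $p$ be a real polynomial of degree $d$, and let $x$ be uniform in $\bn$. There are three familiar reasons why $p(x)$ may fall in an interval of length $2$ with noticeable probability.
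\begin{itemize}
\item The norm $\|p\|_2$ is not very large.
\item $p=\sum_j\theta_jq_j$, with a few arbitrary reals $\theta_j$ and polynomials $q_j$ whose coefficients are small integers. Then $p$ takes few values.
\item $p=qh$, where $q$ has small integer coefficients and often vanishes. Here $h$ is arbitrary.
\end{itemize}
These examples can be added together. It is natural to ask whether there are others.

\begin{quote}
{\bf The inverse Littlewood--Offord problem} (rough statement): Describe all polynomials $p$ of degree $d$ for which $\Pr[|p(x)|\le1]\ge\alpha$.
\end{quote}

\noindent{\bf Motivation and Prior Work.}
Our starting point is the work of De, Diakonikolas, Feldman and Servedio \cite{DDFS} on the Chow Parameters Problem. Their robust version of Chow's theorem rests on a geometric lemma that sharpens a result of Goldberg \cite{Gol}. If an $\alpha$ fraction of the cube is within distance $\alpha^{O(\log(1/\alpha))}$ of a hyperplane, then one hyperplane contains nearly all of those points. The bound is quasi-polynomial in $\alpha$ and independent of $n$. It comes from two tools, the zeroth inverse theorem of Tao and Vu \cite{TV} and the critical index, which together give the case $d=1$ of our main theorem.

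De et al.\ asked whether their robust Chow theorem extends to degree $d$. Diakonikolas and Kane \cite{DK} showed that it does, with Ackermann-type bounds. They find hypersurfaces through the near-zeros of a badly concentrated polynomial, but they do not describe the polynomial itself.

For linear forms and $\alpha\ge n^{-O(1)}$, the inverse problem was solved by Tao and Vu \cite{TV}, and with optimal parameters by Nguyen and Vu \cite{NV}. See \cite{FJLS} for the importance of smaller $\alpha$ in random matrix theory.

For higher degrees, the forward problem of bounding $\alpha$ is now well understood \cite{CTV,MNV,Gre}, but the inverse problem is not. For quadratic forms with $\alpha\ge n^{-O(1)}$, Nguyen \cite{Ngu1,Ngu2} singled out sums of the second and third examples as the expected structure, and proved a weaker statement about individual rows of the coefficient matrix. Costello \cite{Cos}, Kwan and Sauermann \cite{KS}, and Jin, Kwan, Sauermann and Wang \cite{JKSW} obtained algebraic conclusions, such as closeness to a reducible or low-rank polynomial, when $\alpha$ exceeds suitable powers of $1/n$. Kane \cite{Kan17} proved a structure theorem for Gaussian inputs, where arithmetic plays no role. We know of no earlier description, even for $d=2$, that covers superpolynomially small $\alpha$ and has a converse of comparable strength.

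The problem has a counterpart over finite fields, where biased polynomials have low rank \cite{GT,KL}. Polynomial bounds for that statement were proved by Janzer \cite{Jan} and Mili\'cevi\'c \cite{Mil}. Over the reals one must also control the \emph{size} of the integers involved, and equations hold only approximately.

\subsection{Our results.}

We allow polynomials to take values in any finite-dimensional Euclidean space $\cE$, whose norm is written $|\cdot|$. We put $\|p\|_2=(\E|p(x)|^2)^{1/2}$. An \emph{integer polynomial} is a real multilinear polynomial with integer coefficients, and its \emph{weight} is the sum of their absolute values. The \emph{density} of $B\subseteq\bn$ is $|B|/2^n$.

\begin{definition}
A \emph{$(d,K)$-decomposition} of $p:\bn\to\cE$ \emph{over} $B\subseteq\bn$ is an identity
\[
p=q_1h_1+\dots+q_th_t+e\qquad\text{on }\bn,\qquad t\le K,
\]
with the following properties.
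\begin{enumerate}
\item Each $q_j$ is an integer polynomial of weight at most $2^K$.
\item Each $h_j$ is an $\cE$-valued polynomial with $\deg q_j+\deg h_j\le d$.
\item $\|e\|_2\le2^K$.
\item The set $\{x\in B:q_1(x)=\dots=q_t(x)=0\}$ has density at least $2^{-K}$.
\end{enumerate}
\end{definition}

The coefficients of the $h_j$ are unrestricted, as the examples above require.

\begin{theorem}[Main]\label{thm:main}
For every $d$ there is a constant $C$ with the following property. Let $k\ge2$, let $p:\bn\to\cE$ have degree at most $d$, and suppose that $|p|\le1$ on a set $B$ of density at least $2^{-k}$. Then $p$ has a $(d,k^C)$-decomposition over $B$. If $p$ vanishes on $B$, one can take $e=0$.
\end{theorem}

The constant depends on neither $n$ nor $\dim\cE$. Proposition~\ref{prop:converse} gives the converse. So for real $p$ of fixed degree, the logarithm of $1/\sup_z\Pr[|p(x)-z|\le1]$ is polynomially related to the least $K$ for which some $p-z$ has a $(d,K)$-decomposition over the cube.

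The theorem is informative down to densities $\exp(-n^{c})$ with $c=c(d)>0$. Once $k^C\ge n$ it becomes trivial, since one can fix every variable. At density $n^{-O(1)}$ it gives polylogarithmically many $q_j$. For $d=1$, \cite{NV} gives bounded rank in that range, at the price of discarding some coordinates.

Applying the theorem to a basis of the polynomials that vanish on $B$ gives the following.

\begin{corollary}[Systems of equations]\label{cor:systems}
Let $B\subseteq\bn$ have density at least $2^{-k}$, where $k\ge2$, and let $K=k^{C}$ with $C=C(d)$. There are at most $K$ integer polynomials $q_j$ of weight at most $2^K$, vanishing together on a subset of $B$ of density at least $2^{-K}$, such that every real polynomial of degree at most $d$ that vanishes on $B$ equals $\sum_jq_jh_j$ on the cube, with $\deg q_j+\deg h_j\le d$.
\end{corollary}

We also return to the question of \cite{DDFS}. A degree-$d$ \emph{polynomial threshold function} (PTF) is the sign of a real polynomial of degree at most $d$. Let $\dchow(f,g)$ be the Euclidean distance between the Fourier coefficients of $f$ and $g$ of degree at most $d$.

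\begin{theorem}[Local robust Chow theorem]\label{thm:ptf}
For every $d$ there is a constant $C$ with the following property. Let $f$ be a degree-$d$ PTF on $\bn$, let $0<\eps\le1/4$, and put $W=2^{(\log(1/\eps))^C}$. There are at most $W$ pairs $(q_j,e_j)$ of polynomials of degree at most $d$, where $q_j$ is an integer polynomial of weight at most $W$ and $\|e_j\|_2\le W$, such that for $V_j=\{x\in\bn:q_j(x)=0\}$:
\begin{enumerate}
\item $f(x)e_j(x)>0$ for every $j$ and every $x\in V_j$;
\item for all but an $\eps$ fraction of points $x$, some $j$ has $x\in V_j$ and $|e_j(x)|\ge1$.
\end{enumerate}
Consequently every $g:\bn\to[-1,1]$ satisfies
\[
\E|f-g|\le2\eps+W^2\max_j\dchow(f\mathbf 1_{V_j},\,g\mathbf 1_{V_j}).
\]
\end{theorem}

The sets $V_j$ depend on $f$. Theorem~\ref{thm:ptf} does not improve the bound of \cite{DK} for ordinary, unrestricted Chow parameters.

\medskip
\noindent{\bf Techniques.}
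The proof of Theorem~\ref{thm:main} has two parts. The first, which is the heart of the paper, decomposes the top-degree coefficients of $p$. By induction on the degree it proves the theorem when $n\le2^{O(k)}$. The second reduces the general case to that one, as the critical index does in \cite{DDFS}. This reduction produces a vector-valued polynomial even when $p$ is real.

\subsection{The main structural result.}

For a tuple $i=(i_1,\dots,i_d)$ of distinct indices, let $T_i$ be the coefficient of $x_{i_1}\cdots x_{i_d}$ in $p$. For $S\subseteq[d]$ write $i_S=(i_l)_{l\in S}$.

\begin{theorem}[Main Structural Result]\label{thm:struct}
For every $d\ge1$ there is a constant $C$ with the following property. Let $p:\bn\to\cE$ have degree at most $d$ and satisfy $\Pr[|p(x)|\le1]\ge2^{-k}$, where $k\ge2$. Put $K=k^C$. There are a set $F\subseteq[n]$ with $n-|F|\le K$, at most $K$ nonempty sets $S_j\subseteq[d]$ (not necessarily distinct), and arrays
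\[
Q_j:F^{S_j}\to\Z\cap[-2^K,2^K],\qquad Y_j:F^{[d]\setminus S_j}\to\cE,
\]
such that every $d$-tuple $i$ of distinct elements of $F$ satisfies
\[
\Big|T_i-\sum_jQ_j(i_{S_j})\,Y_j(i_{[d]\setminus S_j})\Big|\le2^K .
\]
\end{theorem}

\noindent{\bf Discussion.}
This is an approximate partition-rank decomposition in which one factor of each term consists of bounded integers. Its algebraic skeleton is to differentiate a linear dependence at a point of maximal rank. That idea is well known. Versions of it appear in work on locally linearly dependent operators \cite{BS} and on tensor ranks \cite{BDE,AKZ,CM,BDLZ}. Our contribution is a version for approximate relations with bounded integer coefficients, which do not form a vector space (Lemmas~\ref{lem:jets}--\ref{lem:glue}). The proof is elementary and uses none of the finite-field results.

\subsection{The dimension reduction.}

For $J\subseteq[n]$ and $x\in\bn$, let $p_{x,J}$ be the polynomial obtained from $p$ by fixing the variables in $J$ to their values in $x$.

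\begin{theorem}\label{thm:reduce}
For every $d$ there is a constant $C$ with the following property. Let $p:\bn\to\cE$ have degree at most $d$, and let $0<\eta\le1/2$ and $\delta>0$. There is a set $J$ with $|J|\le\eta^{-C}$ such that all but an $\eta$ fraction of points $x$ satisfy
\[
\|p_{x,J}\|_2\le\eta^{-C}(|p(x)|+\delta).
\]
\end{theorem}

\noindent{\bf Discussion.}
Diakonikolas and Kane \cite{DK} derive a related statement from the regularity lemma of \cite{DSTW}, and we follow them in using that lemma. Its decision tree may involve exponentially many variables, so we add a linear-algebra step to obtain one set of polynomial size.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} collects standard facts and Section~\ref{sec:forward} proves the converse. Sections~\ref{sec:overview} and~\ref{sec:struct} outline and prove Theorem~\ref{thm:struct}. Section~\ref{sec:reduce} proves Theorem~\ref{thm:reduce}. Sections~\ref{sec:main} and~\ref{sec:ptf} deduce Theorems~\ref{thm:main} and~\ref{thm:ptf}, and Section~\ref{sec:concl} lists open problems.

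\section{Mathematical Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and implicit constants depend only on $d$. Polynomials on the cube are identified with their multilinear expansions, so $\|p\|_2^2$ is the sum of the squared norms of the coefficients.

\subsection{Probabilistic Facts.}

\begin{fact}\label{fact:basic}
Let $p:\bn\to\cE$ have degree at most $d$. Then
(a) $\|p_{x,J}\|_2\le(|J|+1)^{d/2}\|p\|_2$ for all $x$ and $J$, and
(b) $\Pr[|p(x)|\ge\|p\|_2/2]\ge9^{-d}/2$.
\end{fact}

Part (a) is the Cauchy--Schwarz inequality. For (b), Bonami's inequality \cite{OD} in each coordinate of $\cE$ and the triangle inequality give $\E|p|^4\le9^d\|p\|_2^4$. Now apply the Paley--Zygmund inequality to $|p|^2$.

The \emph{influence} of a variable on a real polynomial is the sum of the squared coefficients of the monomials containing it. A nonconstant polynomial is \emph{$\tau$-regular} if each influence is at most $\tau$ times the sum of all influences. Apart from Bonami's inequality, the next theorem is the only outside result we need. It is used only in Section~\ref{sec:reduce}.

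\begin{theorem}[\cite{DSTW}; see also \cite{Kan14,DK}]\label{thm:reg}
Let $g$ be a real polynomial of degree at most $d$ on $\bn$, and let $0<\tau<1/4$.
\begin{enumerate}
\item[(a)] There is a decision tree of depth $\tau^{-O(1)}$ such that, with probability at least $1-\tau$, a uniform input reaches a leaf where the restriction of $g$ either is $\tau$-regular or has one sign with probability at least $1-\tau$.
\item[(b)] If $g$ is $\tau$-regular, then $\Pr[|g(x)|\le\tau\|g\|_2]=O(\tau^{1/(8d)})$.
\end{enumerate}
\end{theorem}

\subsection{Useful facts from linear algebra.}

\begin{fact}\label{fact:doubling}
For any norm on $\R^s$, any $H>0$ and any $\lambda\ge1$,
\[
\#\{Z\in\Z^s:\|Z\|\le\lambda H\}\le(5\lambda)^s\,\#\{Z\in\Z^s:\|Z\|\le H\}.
\]
\end{fact}
\begin{proof}
By comparing volumes, the larger ball is covered by at most $(4\lambda+1)^s$ balls of radius $H/2$. Two integer points in one of these differ by an integer vector of norm at most $H$.
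\end{proof}

\begin{fact}\label{fact:interp}
Let $P$ be a polynomial in $\sigma$ variables, of degree at most $D$ in each, with coefficients in a normed space. Put $\Gamma=\{0,\dots,D\}^\sigma$ and $M=((D+2)!)^\sigma$. If $P$ has norm at most $H$ on $\Gamma$, then its coefficients have norm at most $MH$. If $P$ takes values in $\Z^r$ on $\Gamma$, then $MP$ has coefficients in $\Z^r$.
\end{fact}
\begin{proof}
Each univariate Lagrange polynomial $\prod_{j\ne a}(s-j)/(a-j)$ has coefficients of size at most $(D+1)!$, with denominators dividing $D!$. Interpolate in each variable.
\end{proof}

\begin{fact}\label{fact:spanner}
A finite set of vectors spanning a space of dimension $s$ has $s$ members of which every member is a linear combination with coefficients in $[-1,1]$.
\end{fact}
\begin{proof}
Choose $s$ members whose determinant is largest in absolute value, and use Cramer's rule.
\end{proof}

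\section{On the Forward Problem}\label{sec:forward}

\begin{proposition}\label{prop:converse}
Let $K\ge1$, and let $p$ have a $(d,K)$-decomposition over some set. Then $\Pr[|p(x)|\le2^{2K}]\ge2^{-K-1}$. If $p$ is real, then $\Pr[|p(x)-z|\le1]\ge2^{-3K-2}$ for some $z$. If $e=0$, then $\Pr[p(x)=0]\ge2^{-K}$.
\end{proposition}
\begin{proof}
We have $p=e$ on a set of density at least $2^{-K}$, and $\Pr[|e(x)|>2^{2K}]\le2^{-2K}\le2^{-K-1}$. For real $p$, cover $[-2^{2K},2^{2K}]$ by at most $2^{2K+1}$ intervals of length $2$.
\end{proof}

\section{Proof overview of the main structural result}\label{sec:overview}

View $T$ as a multilinear form, and restrict each of its $d$ arguments to the span of $m$ sparse integer vectors. Call this choice of vectors $X$, and call the resulting array of $m^d$ values $T[X]$. When $m$ is about $k^2$, concentration forces a nontrivial integer relation $\ip{Z}{T[X]}\approx0$, whatever $X$ is.

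Suppose for a moment that relations were exact and that their size did not matter. Choose $X$ so that the entries of $T[X]$ have the largest possible rank over $\Q$. Then a relation $Z$ deforms along with $X$. Perturb one vector in argument $l$ by $s_lv_l$, for each $l$, and differentiate $\ip{Z(s)}{T[X(s)]}=0$ once in each $s_l$. One term is a multiple of $T(v_1,\dots,v_d)$. Every other term is a rational form in some of the $v_l$ times a slice of $T$ in the others. This is a decomposition of the desired shape.

Rank over $\Q$ is of no use to us, since it is at most $1$ when $T$ has huge integer entries. We instead choose $X$ to have as \emph{few} short relations as possible, counted at many scales. The proof then has three steps.
\begin{enumerate}
\item Relations at the points of a grid of perturbations can be interpolated. This shows that there are nearly as many short truncated power series $Z(s)$ solving the equation as a trivial upper bound permits (Lemma~\ref{lem:jets}).
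\item By pigeonhole, \emph{every} short partial solution then extends to the next order, at the cost of a small denominator (Lemma~\ref{lem:extend}). So choices made at lower orders never have to be revised.
\item The denominators for different coordinates have a small common multiple. Otherwise a random sum of coordinates would need a large denominator (Lemma~\ref{lem:glue}).
\end{enumerate}
In the first step, the loss in the exponent is a small fraction of the logarithm of the scale. This lets us use scales whose logarithms form an arithmetic progression, and it is why the final bounds are polynomial in $k$.

\section{Proof of Theorem~\ref{thm:struct}}\label{sec:struct}

\subsection{Frames and relations.}

Let $m=\lceil C_0k^2\rceil$, where $C_0$ is sufficiently large in terms of $d$. Set
\[
r=m^d,\quad D=2r^4,\quad G=r^7,\quad L=r^{22},\quad \Lambda=\lceil2^{r^{6.5}}\rceil,\quad \ell=2^d(r+1)+1,
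\]
and define the scales $H_j=2^{jG}$ for $1\le j\le\ell$. Since $C_0$ is large, each quantity of size $(\Lambda G)^{O(1)}$ that appears below is at most $2^{G/2}$.

Put $T_i=0$ when $i$ has a repeated index, and define
\[
T(v_1,\dots,v_d)=\sum_iT_i\,v_{1,i_1}\cdots v_{d,i_d}.
\]

\begin{definition}
A \emph{frame} is a family $X=(X_{l,a})_{l\in[d],\,a\in[m]}$ of vectors in $\Z^n$ such that the sets $U_l=\bigcup_a\supp X_{l,a}$ are pairwise disjoint. Its \emph{support} is $\bigcup_lU_l$ and its \emph{size} is $\sum_{l,a}\|X_{l,a}\|_1$.
\end{definition}

Index the coordinates of $\R^r$ by $a\in[m]^d$. Define $T[X]\in\cE^r$ by $T[X]_a=T(X_{1,a_1},\dots,X_{d,a_d})$. For $Z\in\R^r$ and $A\in\cE^r$ write $\ip ZA=\sum_aZ_aA_a$. Then
\[
\|Z\|_X=\max\{\|Z\|_\infty,\ |\ip Z{T[X]}|\}
\]
is a norm on $\R^r$. Let $N_X(H)$ be the number of $Z\in\Z^r$ with $\|Z\|_X\le H$.

The next lemma is the only place in this section where we use the concentration of $p$. It combines decoupling, as in \cite{CTV}, with the proof of the zeroth inverse theorem of \cite{TV}.

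\begin{lemma}\label{lem:relation}
For every frame $X$ of size at most $L$ there is a nonzero $Z\in\Z^r$ with $\|Z\|_X\le H_1$.
\end{lemma}

\begin{proof}
Call the difference of two independent uniform $0/1$ vectors a \emph{random difference}.

Fix the variables outside the support of $X$ so that $|p|\le1$ still has probability at least $2^{-k}$. Draw independent uniform $x_l,x'_l\in\{-1,1\}^{U_l}$ for each $l$. By $d$ applications of the Cauchy--Schwarz inequality, with probability at least $2^{-2^dk}$ we have $|p|\le1$ at all $2^d$ points formed by choosing $x_l$ or $x'_l$ for each $l$. The alternating sum of these values is $T(x_1-x_1',\dots,x_d-x_d')$. So independent random differences $u_l$ on $U_l$ satisfy
\begin{equation}\label{eq:decouple}
\Pr[|T(u_1,\dots,u_d)|\le1]\ge2^{-2^dk}.
\end{equation}

For $z\in\Z^m$ write $X_lz=\sum_az_aX_{l,a}$, and let $z_1,\dots,z_d$ be independent random differences in $\Z^m$. Put $\lambda=\log(2L+1)$. We claim that every linear map $w:\R^{U_l}\to\cE$ and every $\beta>0$ satisfy
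\begin{equation}\label{eq:linear}
\Pr[|w(X_lz_l)|\le4L\beta]\ge\Pr[|w(u_l)|\le\beta]^\lambda.
\end{equation}

Let $w_i$ be the image of the $i$th unit vector. Choose a maximal set $P\subseteq U_l$ such that the subset sums of $(w_i)_{i\in P}$ are pairwise more than $2\beta$ apart. Condition on all the random bits defining $u_l$, except those of the first $0/1$ vector on $P$. At most one setting of the remaining bits gives $|w(u_l)|\le\beta$, so this event has probability at most $2^{-|P|}$.

By maximality, every $w_i$ is within $2\beta$ of a $\{-1,0,1\}$-combination of $(w_j)_{j\in P}$. Hence for $z\in\{0,1\}^m$, the value $w(X_lz)$ is within $2L\beta$ of one of at most $(2L+1)^{|P|}$ points. Assign such a point to each $z$. Two independent uniform choices of $z$ receive the same point with probability at least $(2L+1)^{-|P|}=(2^{-|P|})^\lambda$. This proves \eqref{eq:linear}.

Starting from \eqref{eq:decouple}, apply \eqref{eq:linear} to each argument in turn, conditioning on the others and using Jensen's inequality. We obtain
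\[
\Pr[|T(X_1z_1,\dots,X_dz_d)|\le(4L)^d]\ge2^{-2^dk\lambda^d}>d\,2^{-m}.
\]
The last inequality holds because $k\le\sqrt m$ and $\lambda=O(\log m)$. The probability that some $z_l$ is zero is at most $d\,2^{-m}$, so the event occurs for some nonzero $z_1,\dots,z_d$. Take $Z=z_1\otimes\dots\otimes z_d$, and note that $(4L)^d\le H_1$.
\end{proof}

\subsection{Choosing a frame with few relations.}

Let $X$ be a frame, let $b\in[m]^d$, and let $S\subseteq[d]$ be nonempty. A \emph{direction} is a family $v=(v_l)_{l\in S}$ of vectors in $\{0,1\}^n$ whose supports are pairwise disjoint, avoid the support of $X$, and have total size at most $G$. For $s\in\Z^S$, let $X(s)$ be the frame obtained by adding $s_lv_l$ to $X_{l,b_l}$ for each $l\in S$. Define
\[
\Phi(X)=\sum_{j=1}^{\ell}\log N_X(H_j).
\]

\begin{lemma}\label{lem:generic}
There is a frame $X$ of size at most $L$ such that $\Phi(X(\gamma))\ge\Phi(X)-1$ for all $b$, $S$ and $v$ as above and all $\gamma\in\{0,\dots,D\}^S$.
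\end{lemma}
\begin{proof}
Start with the zero frame, and replace $X$ by $X(\gamma)$ whenever this lowers $\Phi$ by more than $1$. We always have $0\le\Phi\le\ell r\log(3H_\ell)=O(r^{10})$. Each replacement adds at most $DG=2r^{11}$ to the size. So the process stops at size $O(r^{21})\le L$.
\end{proof}

Fix this $X$ for the rest of the section, and let $F$ be the complement of its support. Then $n-|F|\le L$.

\subsection{Extending relations.}

Fix $b$, $S$ and a direction $v$, and put $\sigma=|S|$. Writing $s^R=\prod_{l\in R}s_l$, expand
\[
A(s):=T[X(s)]=\sum_{R\subseteq S}s^RA_R .
\]
The $a$th entry of $A_R$ is zero unless $a_l=b_l$ for all $l\in R$. In that case it is the value of $T$ with $v_l$ in each argument $l\in R$ and $X_{l,a_l}$ in every other argument. So $A_\emptyset=T[X]$, and $A_R$ is a multilinear function of $(v_l)_{l\in R}$ alone.

A \emph{jet} is a family $Z=(Z_R)_{R\subseteq S}$ of vectors in $\Z^r$, which we identify with the polynomial $\sum_Rs^RZ_R$. Its \emph{residuals} and its \emph{norm} are
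\[
\res_R(Z)=\sum_{R'\subseteq R}\ip{Z_{R'}}{A_{R\setminus R'}},\qquad
\|Z\|=\max_{R}\max\{\|Z_R\|_\infty,\ |\res_R(Z)|\}.
\]
A \emph{partial jet} and its norm are defined in the same way, using only the sets $R\subsetneq S$. Let $\cJ(H)$ be the number of jets of norm at most $H$.

Consider the jets, or the partial jets, of norm at most $H$. Once $Z_{R'}$ is fixed for all $R'\subsetneq R$, any two possible values of $Z_R$ differ by a vector of $\|\cdot\|_X$-norm at most $2H$. So there are at most $N_X(2H)$ choices for $Z_R$, and
\begin{equation}\label{eq:upper}
\cJ(H)\le N_X(2H)^{2^\sigma},\qquad
\#\{\text{partial jets of norm}\le H\}\le N_X(2H)^{2^\sigma-1}.
\end{equation}
The key step is a lower bound in terms of the perturbed frames.

\begin{lemma}\label{lem:jets}
Let $H\ge1$, and let $\gamma$ be uniform in $\Gamma=\{0,\dots,D\}^S$. Then
\[
\log\cJ(H)\ge2^\sigma\,\E_\gamma\log N_{X(\gamma)}(H)-O\Big(\frac{r\log H}{D}+rD\log D\Big).
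\]
\end{lemma}

\begin{proof}
Let $M=((D+2)!)^\sigma$. Call a polynomial $P(s)$ with coefficients in $\Z^r$ a \emph{section} if it has degree less than $D$ in each variable, and all coefficients of $P(s)$ and of $\ip{P(s)}{A(s)}$ have norm at most $2M^2H$. Here the coefficients of $P$ are measured in $\|\cdot\|_\infty$. We count sections in two ways.

\emph{Lower bound.} For every $\gamma\in\Gamma$ choose $Z^\gamma\in\Z^r$ with $\|Z^\gamma\|_{X(\gamma)}\le H$. Let $P$ be the polynomial of degree at most $D$ in each variable with $P(\gamma)=MZ^\gamma$. By Fact~\ref{fact:interp}, its coefficients are integer vectors bounded by $M^2H$. Distinct choices give distinct polynomials.

At most $\sigma(D+1)^{\sigma-1}$ monomials have some exponent equal to $D$. Group the polynomials by their coefficients on these monomials, take the largest group, and subtract one fixed member from all of its members.

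Each difference $P$ has degree less than $D$ in each variable and coefficients bounded by $2M^2H$. The polynomial $\ip{P(s)}{A(s)}$ then has degree at most $D$ in each variable and norm at most $2MH$ on $\Gamma$. By Fact~\ref{fact:interp}, $P$ is a section. So the number of sections is at least
\[
(3M^2H)^{-r\sigma(D+1)^{\sigma-1}}\prod_{\gamma\in\Gamma}N_{X(\gamma)}(H).
\]

\emph{Upper bound.} Since $D$ is even, a section can be written uniquely as
\[
P=\sum_us^{2u}P_u,\qquad u\in\{0,\dots,D/2-1\}^S,
\]
where $s^{2u}=\prod_ls_l^{2u_l}$ and each $P_u$ is a jet. List the indices $u$ in order of nondecreasing coordinate sum.

Suppose that sections $P$ and $P'$ agree at all indices before $u$. A monomial dividing $s^{2u}s^R$ belongs to an index $u'$ with $u'\le u$ in every coordinate, so $u'$ equals $u$ or precedes it. Therefore the coefficient of $s^{2u}s^R$ in $\ip{P-P'}{A}$ is exactly $\res_R(P_u-P'_u)$. It follows that the jet $P_u-P'_u$ has norm at most $4M^2H$. Choosing the $P_u$ in order, we see that the number of sections is at most
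\[
\cJ(4M^2H)^{(D/2)^\sigma}.
\]

Compare the two bounds, take logarithms, and divide by $(D/2)^\sigma$. Since $|\Gamma|\ge D^\sigma$ and $N_{X(\gamma)}(H)\ge1$, we get
\[
\log\cJ(4M^2H)\ge2^\sigma\,\E_\gamma\log N_{X(\gamma)}(H)-O(r\log(MH)/D).
\]
The norm of a jet extends to a norm on $\R^{2^\sigma r}$, so Fact~\ref{fact:doubling} gives $\log\cJ(H)\ge\log\cJ(4M^2H)-O(r\log M)$. Finally, $\log M=O(D\log D)$.
\end{proof}

For a partial jet $Z$, define its \emph{obstruction} to be
\[
y(Z)=\sum_{R\subsetneq S}\ip{Z_R}{A_{S\setminus R}}.
\]

\begin{lemma}\label{lem:extend}
Let $H$ be one of $H_1,\dots,H_\ell$, and let $Z$ be a partial jet of norm at most $H/\Lambda$. There are $\zeta\in\Q^r$ and an integer $1\le\lambda\le\Lambda$ such that
\[
\lambda\zeta\in\Z^r,\qquad\|\zeta\|_\infty\le2H,\qquad|\ip\zeta{T[X]}+y(Z)|\le2H.
\]
\end{lemma}

\begin{proof}
Let $\delta_j=2^\sigma\log N_X(H_j)-\log\cJ(H_j)$. By \eqref{eq:upper} and Fact~\ref{fact:doubling}, each $\delta_j$ is at least $-O(r)$. Summing Lemma~\ref{lem:jets} over all scales and using Lemma~\ref{lem:generic} gives
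\[
\sum_{j=1}^\ell\delta_j\le2^\sigma+O\big(\ell r(\ell G/D+D\log D)\big)=O(r^6\log r).
\]
Hence $\delta_j\le O(r^6\log r)$ for every $j$.

Write $N=N_X(H)$, and let $\mathcal P$ be the set of partial jets that extend to jets of norm at most $H$. Each has at most $N_X(2H)\le10^rN$ such extensions, so
\[
|\mathcal P|\ge N^{2^\sigma-1}\,2^{-O(r^6\log r)}.
\]
The translates $\mathcal P+\lambda Z$, for $\lambda=0,\dots,\Lambda$, consist of partial jets of norm at most $2H$. By \eqref{eq:upper} and Fact~\ref{fact:doubling}, there are at most $N^{2^\sigma-1}2^{O(r)}$ of those. Since $\log\Lambda\ge r^{6.5}$, two translates meet.

So $\lambda Z\in\mathcal P-\mathcal P$ for some $1\le\lambda\le\Lambda$, and $\lambda Z$ extends to a jet $Z'$ of norm at most $2H$. We have $\res_S(Z')=\ip{Z'_S}{T[X]}+\lambda y(Z)$. Take $\zeta=Z'_S/\lambda$.
\end{proof}

\subsection{A common denominator.}

Let $Z^0$ be the relation that Lemma~\ref{lem:relation} gives for $X$, and fix $b$ with $Z^0_b\ne0$. An \emph{$S$-tuple} is a family $i=(i_l)_{l\in S}$ of distinct elements of $F$. It defines a direction consisting of unit vectors, and we write $A_R(i_R)$ for the corresponding $A_R$.

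\begin{lemma}\label{lem:glue}
There are vectors $Z_S(i)\in\Z^r$, one for each $S\subseteq[d]$ and each $S$-tuple $i$, such that $Z_\emptyset$ is a positive integer multiple of $Z^0$ and the quantities
\begin{equation}\label{eq:invariant}
\|Z_S(i)\|_\infty\qquad\text{and}\qquad
\Big|\sum_{R\subseteq S}\ip{Z_R(i_R)}{A_{S\setminus R}(i_{S\setminus R})}\Big|
\end{equation}
are all at most $H_\ell$.
\end{lemma}

\begin{proof}
The rational spans of the sets $\{Z\in\Z^r:\|Z\|_X\le H_j\}$ increase with $j$, and they change at most $r$ times. By the choice of $\ell$, there is $j_0\le\ell-2^d$ such that the spans at $j_0$ and at $j_0+2^d$ coincide. Call this space $\cK$, and let $\mathbb A$ be the abelian group $\Q^r/(\Z^r+\cK)$.

List the subsets of $[d]$ as $S^0=\emptyset,S^1,\dots,S^{2^d-1}$ in order of nondecreasing size. After step $t$ we will have the vectors for $S^0,\dots,S^t$, and their quantities \eqref{eq:invariant} will be at most $2^{G/2}H_{j_0+t}$. For $t=2^d-1$ this proves the lemma. At step $0$ take $Z_\emptyset=Z^0$. Now let $t\ge1$, $S=S^t$ and $H=H_{j_0+t}$.

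\medskip
\emph{Extending in one direction.} For a direction $v=(v_l)_{l\in S}$ and $R\subsetneq S$, put
\[
Z_R(v)=\sum_{i\in\prod_{l\in R}\supp v_l}Z_R(i).
\]
This defines a partial jet $Z(v)$. By multilinearity, each of its residuals is a sum of at most $G^d$ of the expressions in \eqref{eq:invariant}. So its norm is at most $G^d2^{-G/2}H\le H/\Lambda$, and Lemma~\ref{lem:extend} applies to it. Also, its obstruction $y(v)$ is the sum of the obstructions $y(i)$ over the tuples $i\in\prod_{l\in S}\supp v_l$.

Apply Lemma~\ref{lem:extend} to each $S$-tuple $i$ to obtain $\zeta_i$. Let $\omega_i\le\Lambda$ be the order of $\zeta_i$ in $\mathbb A$. Then $\omega_i\zeta_i\in\Z^r+\kappa$ for some $\kappa\in\cK$. The space $\cK$ has a basis of integer vectors of norm at most $H_{j_0}$. Reducing the coefficients of $\kappa$ in this basis modulo $1$, we may assume that $\|\kappa\|_X\le rH_{j_0}\le H$. Replace $\zeta_i$ by $\zeta_i-\kappa/\omega_i$, which has the same image in $\mathbb A$. Now
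\begin{equation}\label{eq:zeta}
\omega_i\zeta_i\in\Z^r,\qquad\|\zeta_i\|_\infty\le3H,\qquad|\ip{\zeta_i}{T[X]}+y(i)|\le3H.
\end{equation}

\emph{Bounding the common denominator.} For $U\subseteq F$, let $\Omega(U)$ be the least common multiple of the $\omega_i$ over the $S$-tuples with entries in $U$. Put $c=(d+1)^d$. We claim that $\Omega(F)\le\Lambda^c$.

Suppose not. Let $U$ be minimal under inclusion with $\Omega:=\Omega(U)>\Lambda^c$. A set of size at most $d$ contains at most $c$ tuples, so $|U|>d$. Pick $d+1$ elements $u$ of $U$. Every tuple omits one of them, so $\Omega$ divides the product of the $d+1$ numbers $\Omega(U\setminus\{u\})$. Thus
\[
\Omega\le\Lambda^{c(d+1)}.
\]
For each prime $\pi$ dividing $\Omega$, choose a tuple $i(\pi)$ in $U$ whose order contains the full power of $\pi$ in $\Omega$. By minimality these tuples cover $U$, so $|U|\le d\log\Omega\le G$.

Give the elements of $U$ independent uniform labels from $\{0,\dots,d\}$. For $l\in S$, let $v_l$ be the indicator vector of the elements labeled $l$. Then $v$ is a direction. Put
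\[
\zeta(v)=\sum_{i\in\prod_{l\in S}\supp v_l}\zeta_i,
\]
so that $\Omega\zeta(v)\in\Z^r$.

Fix a prime $\pi\mid\Omega$, write $i=i(\pi)$, and condition on the labels outside $i$. Consider the $2^{|S|}$ labelings in which each $i_l$ has label $l$ or $0$. The alternating sum of $\zeta(v)$ over them is $\zeta_i$. Since $(\Omega/\pi)\zeta_i\ne0$ in $\mathbb A$, one of these labelings has $(\Omega/\pi)\zeta(v)\ne0$ in $\mathbb A$. So with probability at least $1/c$, the order of $\zeta(v)$ contains the full power of $\pi$ in $\Omega$.

Summing over $\pi$, the expected logarithm of this order is at least $(\log\Omega)/c>\log\Lambda$. Fix $v$ for which the order exceeds $\Lambda$.

Now apply Lemma~\ref{lem:extend} directly to $Z(v)$, obtaining $\zeta'$ and $\lambda\le\Lambda$. By \eqref{eq:zeta}, the integer vector $\lambda\Omega(\zeta(v)-\zeta')$ has $\|\cdot\|_X$-norm at most
\[
\Lambda^{c(d+1)+1}(3G^d+2)H\le2^GH\le H_{j_0+2^d}.
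\]
It therefore lies in $\cK$. So $\zeta(v)=\zeta'$ in $\mathbb A$, and the order of $\zeta(v)$ is at most $\lambda\le\Lambda$. This contradiction proves the claim.

\medskip
\emph{Completing the step.} Multiply all earlier vectors by $\Omega(F)$, and set $Z_S(i)=\Omega(F)\zeta_i$. These are integer vectors. By \eqref{eq:zeta} and the bound from step $t-1$, all quantities \eqref{eq:invariant} are now at most $3\Lambda^cH\le2^{G/2}H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Use Lemma~\ref{lem:glue} with $S=[d]$. The term $R=\emptyset$ in \eqref{eq:invariant} equals $zT_i$, where $z=(Z_\emptyset)_b$ is a nonzero integer. Dividing by $z$ gives
\[
\Big|T_i+\sum_{\emptyset\ne R\subseteq[d]}\ \sum_{a\in[m]^d}Z_R(i_R)_a\cdot\frac{A_{[d]\setminus R}(i_{[d]\setminus R})_a}{z}\Big|\le H_\ell.
\]
There are fewer than $2^dr$ products, and each integer factor is bounded by $H_\ell=2^{O(r^8)}$. Extend the arrays by zero to tuples with repeated entries. Since $n-|F|\le r^{22}$ and $r=O(k^{2d})$, the theorem follows.
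\end{proof}

\section{The Dimension Reduction and its Analysis}\label{sec:reduce}

We first treat the top degree.

\begin{lemma}\label{lem:tail}
Let $f:\bn\to\cE$ have degree at most $t$, where $t\le d$. Suppose that $\Pr[|f(x)|\le\beta]\ge\eta$, where $\beta>0$ and $0<\eta\le1/2$. There is a set $I$ of at most $\eta^{-O(1)}$ variables such that the degree-$t$ terms of $f$ avoiding $I$ have total $\|\cdot\|_2$-norm at most $\eta^{-O(1)}\beta$.
\end{lemma}

\begin{proof}
Rescale so that $\beta=1$. Apply Theorem~\ref{thm:reg} in degree $2d$ to $g=4-|f|^2$, with $\tau=\eta^{C_1}$ for a large constant $C_1$. Some leaf satisfies the alternative in part (a) and has $|f|\le1$ with conditional probability at least $\eta/2$. Let $I$ be the set of variables fixed at that leaf, and let $f'$ and $g'$ be the restrictions. Then $3\le g'\le4$ with probability at least $\eta/2$.

If $g'$ is $\tau$-regular, part (b) forces $\|g'\|_2\le4/\tau$. Hence $\|f'\|_2^2=4-\E g'\le4+4/\tau$.

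Otherwise $g'$ has one sign with probability at least $1-\tau$, and this sign must be positive. Then $|f'|\le2$ with probability at least $1-\tau$, and Fact~\ref{fact:basic}(b) gives $\|f'\|_2\le4$.

In both cases we are done, because the degree-$t$ terms avoiding $I$ are the same in $f$ and $f'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Put $\mu(x)=|p(x)|+\delta$, and write $a\lesssim b$ for $a\le\eta^{-O(1)}b$. For $t=d+1,d,\dots,0$ we construct a set $J_t$ with $|J_t|\lesssim1$ and a set $B_t$ of density at least $1-2(d+1-t)\eta$. For each $x\in B_t$, the part of $p_{x,J_t}$ of degree at least $t$ will have norm $\lesssim\mu(x)$. The case $t=0$ proves the theorem, after replacing $\eta$ by $\eta/(2d+2)$.

Start with $J_{d+1}=\emptyset$ and $B_{d+1}=\bn$. Given $J=J_{t+1}$, write $f^x=p_{x,J}$, and denote its parts of the indicated degrees by $f^x_{>t}$, $f^x_{\le t}$ and $f^x_t$. These polynomials depend only on the coordinates of $x$ in $J$.

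Let $\beta(x)$ be the least number such that $|f^x_{\le t}|\le\beta(x)$ with probability at least $\eta$. Lemma~\ref{lem:tail} gives a set $I(x)$ with $|I(x)|\lesssim1$ such that the terms of $f^x_t$ avoiding $I(x)$ have norm $\lesssim\beta(x)+\delta$.

Each of the inequalities
\[
\beta(x)\le|f^x_{\le t}(x)|,\qquad|f^x_{>t}(x)|\le\eta^{-1/2}\|f^x_{>t}\|_2
\]
fails for at most an $\eta$ fraction of points $x$. Let $B_t$ consist of the points of $B_{t+1}$ where both hold. Since $p(x)=f^x_{\le t}(x)+f^x_{>t}(x)$, we have $\beta(x)+\delta\lesssim\mu(x)$ on $B_t$.

The polynomials $f^x_t/\mu(x)$, for $x\in B_t$, span a space of dimension at most $(|J|+1)^d\lesssim1$. Choose members as in Fact~\ref{fact:spanner}, and let $J_t$ be the union of $J$ and their sets $I(x)$. Then $|J_t|\lesssim1$. For \emph{every} $x\in B_t$, the terms of $f^x_t$ avoiding $J_t$ have norm $\lesssim\mu(x)$.

The part of $p_{x,J_t}$ of degree at least $t$ is the sum of those terms and of the corresponding part of the restriction of $f^x_{>t}$. The latter has norm $\lesssim\mu(x)$ by Fact~\ref{fact:basic}(a) and the induction hypothesis.
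\end{proof}

\section{The Main Results}\label{sec:main}

\begin{proposition}\label{prop:smalln}
The first assertion of Theorem~\ref{thm:main} holds when $n\le2^k$.
\end{proposition}

\begin{proof}
We use induction on $d$. For $d=0$ take $e=p$. For $d\ge1$, apply Theorem~\ref{thm:struct} and define
\[
q_j(x)=\sum_iQ_j(i)\prod_{l\in S_j}x_{i_l},\qquad
h_j(x)=\frac1{d!}\sum_iY_j(i)\prod_{l\in[d]\setminus S_j}x_{i_l}.
\]
Each sum runs over tuples of distinct elements of $F$. In the product $q_jh_j$, the terms with a repeated index have degree less than $d$ on the cube. So $\sum_jq_jh_j$ matches every degree-$d$ coefficient of $p$ inside $F$ to within $2^{k^{O(1)}}$.

The remaining degree-$d$ terms of $p$ can be written as $\sum_{i\notin F}x_ih'_i$ with $\deg h_i'\le d-1$. Add the pairs $(x_i,h_i')$ to our list. We obtain
\[
p=\sum_jq_jh_j+e+p',
\]
with $k^{O(1)}$ products. Here $\deg q_j+\deg h_j\le d$, and $p'$ and all the $h_j$ have degree at most $d-1$. Because $n\le2^k$, the weights of the $q_j$ and $\max_x|e(x)|$ are at most $2^{k^{O(1)}}$.

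The vector $(q_j(x))_j$ takes at most $2^{k^{O(1)}}$ values. So it equals a fixed integer vector $(c_j)_j$ on a set $B'\subseteq B$ of density $2^{-k^{O(1)}}$. Write
\[
p=\sum_j(q_j-c_j)h_j+e+p'',\qquad p''=p'+\sum_jc_jh_j .
\]
The polynomial $p''$ has degree at most $d-1$, and $|p''|=|p-e|\le2^{k^{O(1)}}$ on $B'$. Divide $p''$ by this bound, apply the induction hypothesis over $B'$ with a power of $k$ in place of $k$, and multiply back. Substituting the result gives a $(d,k^{O(1)})$-decomposition of $p$ over $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:reduce} with $\eta=2^{-k-1}$ and $\delta=1$. We get a set $J$ with $|J|\le2^{O(k)}$, and a subset of $B$ of density at least $2^{-k-1}$ on which $\|p_{x,J}\|_2\le2^{O(k)}$. Let $B'\subseteq\{-1,1\}^J$ be the set of points $y$ over which this subset has relative density at least $2^{-k-2}$. Then $B'$ has density at least $2^{-k-2}$.

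For $0\le t\le d$, let $\cE_t$ be the Euclidean space of $\cE$-valued homogeneous multilinear polynomials of degree $t$ in the variables outside $J$, with the norm $\|\cdot\|_2$. Write
\[
p(y,\cdot)=\sum_{t=0}^dP_t(y),\qquad P_t(y)\in\cE_t.
\]
Each $P_t$ has degree at most $d-t$ in $y$, and norm at most $2^{O(k)}$ on $B'$.

Apply Proposition~\ref{prop:smalln} to $P_0,\dots,P_d$ in turn, after rescaling, using degree $d-t$ for $P_t$. Each time, work over the subset of $B'$ on which the integer polynomials found so far vanish. Each application replaces $k$ by a power of $k$, and there are $d+1$ of them.

Add the decompositions and read them as identities on $\bn$. A multiplier with values in $\cE_t$ gains at most $t$ in degree, so $\deg q_j+\deg h_j\le d$. The norms of the error terms do not change. The common zeros in $B'$ have density $2^{-k^{O(1)}}$, and $B$ has relative density at least $2^{-k-2}$ over each of them. This proves the first assertion.

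Suppose now that $p$ vanishes on $B$, and apply the first assertion to $\lambda p$ for $\lambda=1,2,\dots$. Only finitely many lists $(q_j)$ are possible, so one occurs infinitely often. For that list, the sums $\sum_jq_jh_j$ with $\deg h_j\le d-\deg q_j$ form a finite-dimensional linear space. Its distance from $p$ is at most $2^{k^C}/\lambda$ for arbitrarily large $\lambda$, so it contains $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:systems}]
Let the coordinates of $p$ be a basis of the real polynomials of degree at most $d$ that vanish on $B$. Apply Theorem~\ref{thm:main} with $e=0$, and take linear combinations of coordinates.
\end{proof}

\section{Applications to polynomial threshold functions}\label{sec:ptf}

We first show that a polynomial takes most of its values at few scales.

\begin{lemma}\label{lem:scales}
Let $p$ be a real polynomial of degree at most $d$ with no zero in $\bn$, and let $0<\eps\le1/4$. There are $\eps^{-O(1)}$ intervals of the form $[\beta,2\beta)$ whose union contains $|p(x)|$ for all but an $\eps/2$ fraction of points $x$.
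\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:reduce} with $\eta=\eps/4$ and $\delta=\min_x|p(x)|$, and put $\nu(x)=\|p_{x,J}\|_2>0$. Together with Markov's inequality, it shows that $|p(x)|$ is within a factor $\eps^{-O(1)}$ of $\nu(x)$ for all but an $\eps/2$ fraction of points.

Let $\phi(x)\in\{-1,1\}^s$ list the monomials of degree at most $d$ in the variables of $J$, so $s\le\eps^{-O(1)}$. The polynomial $p_{x,J}$ is a linear function of $\phi(x)$. Scan the points in order of increasing $\nu$, and select $x$ whenever $\phi(x)$ is not in the span of the vectors already selected. At most $s$ points are selected.

By Cramer's rule, each $\phi(x)$ is a combination of the vectors selected up to and including its turn, with coefficients at most $s!$ in absolute value. If $x'$ is the last of those selected points, then $\nu(x')\le\nu(x)\le s\cdot s!\cdot\nu(x')$. So $O(s(s\log s+\log(1/\eps)))$ intervals suffice.
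\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptf}]
Write $f=\mathrm{sign}(p)$, perturbing the constant term so that $p$ has no zero on the cube. We choose the pairs one at a time. Call $x$ \emph{covered} if a pair chosen so far has $q_j(x)=0$ and $|e_j(x)|\ge1$.

Suppose that more than an $\eps$ fraction of points is uncovered. By Lemma~\ref{lem:scales}, there are $\beta>0$ and a set $B$ of uncovered points, of density $\eps^{O(1)}$, on which $\beta\le|p|<2\beta$. Theorem~\ref{thm:main} gives a $(d,K)$-decomposition
\[
p/(2\beta)=\sum_iq'_ih_i+e
\]
over $B$, with an integer $K=(\log(1/\eps))^{O(1)}$.

Take the new pair to be $q_j=\sum_i2^{(K+1)i}q'_i$ and $e_j=2e$. Since $|q'_i(x)|\le2^K$, the polynomial $q_j$ vanishes exactly where all the $q'_i$ do. Its weight is $2^{O(K^2)}$. On $V_j$ we have $e_j=p/\beta$, which gives property 1. The new pair covers $B\cap V_j$, which has density at least $2^{-K}$. So property 2 holds after at most $2^K$ rounds.

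The last assertion follows the usual proof of the theorems of Chow and Bruck \cite{Bru}. For $g$ with values in $[-1,1]$, we have $(f-g)e_j=|f-g|\,|e_j|$ on $V_j$. Hence
\[
\E|f-g|-2\eps\le\sum_j\E[(f-g)\mathbf 1_{V_j}e_j]
\le\sum_j\|e_j\|_2\,\dchow(f\mathbf 1_{V_j},g\mathbf 1_{V_j}).
\]
The second inequality uses Plancherel's identity, the Cauchy--Schwarz inequality and $\deg e_j\le d$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

For each fixed degree, the concentration of a polynomial on the cube is explained by a few low-weight integer polynomials and an error of bounded norm. The losses are quasi-polynomial in the probability and independent of the dimension. Several questions remain.

\begin{itemize}
\item What is the best exponent $C(d)$ in Theorem~\ref{thm:main}? Proposition~\ref{prop:converse} only rules out exponents below $1$, and we have not tried to optimize ours.
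\item The decomposition is found by counting. Can it be computed from the coefficients of $p$ in time polynomial in the input length and in $2^{k^{O(1)}}$?
\item Is there an analogue for dependent inputs, such as the entries of a random permutation matrix?
\end{itemize}

\end{document}
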